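# Transaction Ordering and the Limits of AMM Price Tracking with Stale Fixed-Size Trades

Claude

*Autonomous unpublished manuscript*

**Abstract.** An automated market maker (AMM) follows a reference price through arbitrage. Li, Dahmani and Cai prove that this loop is stable if each block removes a share $\lambda$ of a large excess gap with probability $p$. This paper determines how good that pair can be under their execution rule when trade sizes are fixed before the latest price move is known. A block carries at most $K$ transactions per direction, all with the same no-trade band. They occupy $m$ priority tiers and are ordered uniformly at random within each tier. For fixed $p\in(0,1)$, a fixed range of gaps, and $m=o(K/\log^4K)$, the best share satisfies
$$1-\lambda=\exp\Big(-(1+o(1))\,\pi\sqrt{mK/6}\Big).$$
The lower bound covers every choice of sizes, and log-uniform sizes attain it. In closed loop, with high probability, no stale policy reduces a nonzero excess beyond this exponent, and a geometrically ergodic policy attains it. The method also sharpens the $\Theta(\log^2N)$ bound of Dietzfelbinger, Rowe, Wegener and Woelfel for blind search to $(6/\pi^2)\log^2N+O(\log N)$.

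## I. Introduction

Arbitrage reaches an AMM as a list of transactions, each of which executes in full or reverts. Li, Dahmani and Cai [1] place this rule inside the tracking loop. They prove geometric ergodicity and one-step error bounds in terms of a correction share $\lambda$ and a delivery probability $p$, which they assume and then estimate from data. Their model lets the list depend on the exact current gap, in which case one transaction gives $\lambda=p=1$. Under delay, sizes must be chosen before the gap is known. Block capacity and ordering then limit how far the pair $(\lambda,p)$, and the bounds built on it, can be improved.

The AMM literature has studied neighboring questions. Stationary mispricing is understood in models where the arbitrageur trades on the current gap [2], [3]. Gogol, Schneider and Tessone optimize a split into equal trades under an exogenous failure probability [4]. Equilibrium models treat gas competition with reverts [5] and spam under random or tiered ordering [6]. These works do not ask what precision a given number of revertible trades can reach. That question is closer in spirit to data-rate theorems in control [7] and to greedy packing with a random or unknown capacity [8], [9].

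The closest earlier result concerns blind search. Dietzfelbinger, Rowe, Wegener and Woelfel [10] move a token on $\{0,\dots,N\}$ by subtracting i.i.d. steps whenever they fit. They prove that the best expected time to reach zero is $\Theta(\log^2N)$, and they also treat a continuous version. Their process is the execution rule of [1] with i.i.d. sizes and a common band. The squared-logarithm order in that case is therefore theirs. The use of scale-free sizes is also not new: it appears in [10] and in small-world routing [11]. To our knowledge, the optimal constant was unknown even for i.i.d. sizes.

This paper finds the constant. We show that $K$ stale transactions with a common band in $m=o(K/\log^4K)$ tiers can shrink an uncertain gap by the factor $\exp(-(1+o(1))\pi\sqrt{mK/6})$, and that a larger exponent is reached only with vanishing probability. The lower bound allows arbitrary coordinated sizes, so it applies to any equilibrium played with such transactions. Its main step is a sharp inequality between the information revealed by a transaction and the chance that it disqualifies another pending transaction. We then derive the best correction pair, a closed-loop version, and the sharp form of the blind-search theorem.

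## II. Block-Scale Model with Stale Transactions

We use the model of [1], with natural logarithms throughout. Let $x_n$ and $z_n$ be the log-price gaps before and after block $n$. The reference price moves by $w_{n+1}$ between blocks, so
$$x_{n+1}=z_n+w_{n+1}.\tag{1}$$
We drop the index when discussing one block.

*Execution rule.* A transaction is a triple $(s,u,\gamma)$ with direction $s=\pm1$, size $u>0$ and band $\gamma\ge0$. If it meets a remaining gap $R$ with $sR\ge\gamma+u$, it executes and leaves $R-su$. Otherwise it reverts. Within a block the gap never grows in magnitude or changes sign, and the total correction is $C=|x|-|z|$.

Let $\bar\gamma$ be the dead-zone radius, and call $r(x)=(|x|-\bar\gamma)_+$ the *excess*. The correction condition of [1] requires
$$\mathbb P\big(C\ge\lambda\,r(x)\mid x\big)\ge p\tag{2}$$
for all large $|x|$.

*Baskets and tiers.* A $(K,m)$-*basket* is a collection of at most $K$ transactions in each direction, each assigned to one of $m$ tiers. Tiers run in sequence. Given the basket, each tier is ordered uniformly at random, independently of everything else. Thus $m=1$ is pure random ordering, while $m=K$ lets the submitters fix the order. A basket may itself be random.

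In this model the revert test sees the current gap, but the size does not. An example is an atomic trade of a preset amount against a reference pool. Contracts that compute their size on chain are outside the model.

Our first proposition counts the outcomes a block can produce. It gives the right order of the exponent without any restriction on the bands.

**Proposition 1.** *Fix a $(K,m)$-basket. For a given ordering, let $\mathcal N$ be the number of execute/revert patterns that occur as $x$ ranges over $(0,\infty)$.*

1. *For one tier of $k$ transactions, $\mathbb E\mathcal N\le I_k:=\sum_{i=0}^k\binom ki/i!\le e^{2\sqrt k}$. In general, $\mathbb E\mathcal N\le e^{2\sqrt{mK}}$.*
2. *If each tier is sorted by increasing threshold $\gamma+u$, then $\mathcal N\le(1+K/m)^m$.*
3. *For a given ordering and $x$ uniform on a positive interval of length $\sigma$, the probability that $z$ lies in a given interval of length $\epsilon$ is at most $\mathcal N\epsilon/\sigma$.*

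*Proof.* Only direction $+1$ matters. Rank the transactions of a tier by threshold, breaking ties by fixed labels. Once a transaction reverts, every later one of higher rank reverts too.

Call a reverted transaction a *record* if no earlier reverted transaction in its tier has lower rank. The records have decreasing ranks. They also determine the pattern, since a transaction reverts exactly when it is a record or follows a record of lower rank. Hence $\mathcal N$ is at most the product, over tiers, of the number of decreasing subsequences.

For a random permutation of length $k$, that number has mean $I_k$, a classical count [12], [13]. Moreover $I_k\le\sum_i(k^{i/2}/i!)^2\le e^{2\sqrt k}$. For a sorted tier, with ties ranked by position, the number is $k+1$. Independence of the tiers and concavity give the first two claims. The third holds because each pattern fixes $x-z$. ∎

## III. Main Tracking Limit

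### A. Assumptions

**Assumption 1 (Common band).** Every transaction has $\gamma=\bar\gamma$.

**Assumption 2 (Stale submission).** In one-block statements, the basket is independent of $x$. In closed loop, the basket for block $n$ may depend on the whole history through $z_{n-1}$ and on private randomness, and $w_n$ is independent of all of these.

**Assumption 3 (Disturbance).** As in [1], the $w_n$ are i.i.d. with a continuous, everywhere positive density $f$, and $\mathbb Ee^{\alpha|w_1|}<\infty$ for some $\alpha>0$.

Assumption 3 is used only in Corollary 2. Remark 1 treats unequal bands.

Under Assumption 1, take $x\ge\bar\gamma$ by symmetry and discard the transactions of direction $-1$. If $U_t$ is the size in slot $t$, the excess evolves as
$$r_0=r(x),\qquad r_t=r_{t-1}-U_t\mathbf 1\{U_t\le r_{t-1}\}.\tag{3}$$
We write $\zeta=\pi^2/6$.

### B. Interval Properties

Fix a basket. Let $\mathcal F_t$ record which transactions occupied the first $t$ slots and which of them executed. We call this record the *history*.

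**Proposition 2.** *Let $r_0$ be uniform on $[a_0,a_0+\sigma)$ with $a_0\ge0$. Given $\mathcal F_t$, the excess $r_t$ is uniform on an interval $[a_t,a_t+L_t)$. It is conditionally independent of the order of the pending transactions, which remains uniform within each tier. Given the full ordering, each possible history has probability $L_t/\sigma$.*

*If $a_{t-1}=0$, then $a_t=0$. In that case put $v=U_t/L_{t-1}$. If $v\ge1$, then $L_t=L_{t-1}$. Otherwise $L_t/L_{t-1}$ equals $v$ with probability $v$ and $1-v$ with probability $1-v$.*

*Proof.* Fix the ordering and argue by induction. Suppose the excess is uniform on $[a,a+L)$ and the next size is $u$.

- If $u\le a$, the interval shifts down by $u$.
- If $u\ge a+L$, the interval is unchanged.
- Otherwise a revert leaves $[a,u)$ and an execution leaves $[0,a+L-u)$, each with probability proportional to its length.

Neither the interval nor the probability of a history depends on the later slots. All claims follow. ∎

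Two functions describe a slot when $a_{t-1}=0$. The first is the entropy
$$h(v)=-v\log v-(1-v)\log(1-v),$$
extended by $h(v)=0$ for $v\ge1$. It is the expected decrease of $\log L_t$. The second is
$$\kappa(v,v')=\min\{v,\,1-v,\,v',\,1-v'\}_+ .$$
For $r$ uniform on $[0,L)$,
$$\kappa(u/L,u'/L)=\mathbb P\big(\max\{u,u'\}\le r<u+u'\big).\tag{4}$$
Thus $\kappa$ is the probability that two transactions fit separately but not together. The next proposition says that information cannot be gained without such conflicts.

**Proposition 3.** *The kernel $\kappa$ is positive semidefinite, and $\kappa(v,v)\le h(v)$. For all $v_1,\dots,v_l>0$,*
$$\Big(\sum_i h(v_i)\Big)^2\le\zeta\sum_{i,j}\kappa(v_i,v_j).\tag{5}$$

*Proof.* Put $\phi_v(y)=\mathbf 1\{y<v<1-y\}$ for $0<y<1/2$. Then
$$\kappa(v,v')=\int_0^{1/2}\phi_v\phi_{v'}\,dy,\qquad h(v)=\int_0^{1/2}\phi_v(y)\log\frac{1-y}{y}\,dy.$$
The first identity gives positive semidefiniteness. The standard logistic law has variance $\pi^2/3$, so
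$$\int_0^{1/2}\log^2\frac{1-y}{y}\,dy=\zeta.$$
Cauchy–Schwarz applied to $\sum_i\phi_{v_i}$ now gives (5). Finally, concavity of $h$ on $[0,1]$ gives $h(v)\ge2\log2\cdot\min\{v,1-v\}_+\ge\kappa(v,v)$. ∎

The measure $dv/v$ satisfies $\int\phi_v(y)\,dv/v=\log\frac{1-y}{y}$, which is the equality case of Cauchy–Schwarz. This explains the choice of sizes in Proposition 5 below.

### C. One Tier

**Proposition 4.** *There is an absolute constant $B_1$ with the following property. Let $K\ge2$, let $r_0$ be uniform on $[0,L_0)$, and run any $k\le K$ fixed sizes in uniformly random order. Except with probability $B_1K^{-2}$,*
$$\log(L_0/L_k)\le\sqrt{\zeta k}+B_1k^{1/4}\log K.$$

*Proof.* The probability that the next transaction executes serves as a budget, and (5) shows that progress spends it. Scales that hold many transactions are handled separately, so that the budget is spent in small steps.

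Assume $k\ge1$, and set
$$J=4\log K,\qquad c=\sqrt{\zeta k},\qquad \xi_t=\log(L_{t-1}/L_t).$$
All implied constants are absolute. Call an event *negligible* if it has probability $O(K^{-2})$. Proposition 2 gives $\mathbb P(\xi_t>J)\le e^{-J}$, so the event that some $\xi_t$ exceeds $J$ is negligible.

*Step 1: short tiers and final slots.* Given $\mathcal F_{k-j}$ and the ordering, each continuation of the history has probability $L_k/L_{k-j}$. Proposition 1 therefore gives $\mathbb E[L_{k-j}/L_k]\le e^{2\sqrt j}$. For each fixed $j$, Markov's inequality shows that
$$\log(L_{k-j}/L_k)\le2\sqrt j+J\tag{6}$$
outside a negligible event.

If $k\le(2J)^4$, then $2\sqrt k\le4Jk^{1/4}$, and (6) with $j=k$ proves the claim. So assume that $\delta:=Jk^{-1/4}<1/2$. Put $T=k-\lceil\sqrt k\rceil$. By (6), the slots after $T$ contribute $O(Jk^{1/4})$. All sums over $t$ below run from $1$ to $T$.

*Step 2: crowded scales.* Divide the sizes into bins $[e^{jJ},e^{(j+1)J})$, $j\in\mathbb Z$. Call a bin and its transactions *heavy* if it holds more than $b=6Jk/c$ transactions, and *light* otherwise. If there are $k_h$ heavy transactions, there are at most $k_h/b$ heavy bins.

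Suppose all $\xi_t\le J$. A slot with $U_t\ge L_{t-1}$ has $\xi_t=0$. A slot with $U_t<e^{-J}L_{t-1}$ must have executed, so it has $\xi_t\le2e^{-J}$. In any other slot with $U_t$ in bin $j$,
$$[\log L_t,\log L_{t-1}]\subseteq[(j-1)J,(j+2)J].$$
The intervals on the left have disjoint interiors. Therefore
$$\sum_{t:\,U_t\text{ heavy}}\xi_t\le\frac{3Jk_h}{b}+2ke^{-J}\le\frac c2\cdot\frac{k_h}{k}+1.\tag{7}$$

*Step 3: progress spends the budget.* Let $\mathcal P_t$ be the set of light transactions pending after slot $t$, and let $g(v)=(1-v)_+$. Define
$$A_t=\frac1{k-t}\sum_{i\in\mathcal P_t}g(u_i/L_t),\qquad D_t=\frac1{k-t}\sum_{i\in\mathcal P_t}\big[g(u_i/L_{t-1})-g(u_i/L_t)\big].$$
Both lie in $[0,1]$, and $A_0\le1-k_h/k$. Put
$$d_t=\mathbb E[D_t\mid\mathcal F_{t-1}],\qquad \Delta_t=\mathbb E[\xi_t\mathbf 1\{U_t\text{ light}\}\mid\mathcal F_{t-1}].$$

Write $N_t=k-t+1$ and $v_i=u_i/L_{t-1}$. Since $g(u/L_t)=\mathbb P(u\le r_t\mid\mathcal F_t)$, identity (4) shows that placing $i$ in slot $t$ lowers the term of $j$ by $\kappa(v_i,v_j)$ in expectation. Dropping the nonnegative contribution of heavy $i$ to $d_t$, we get
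$$\Delta_t=\frac1{N_t}\sum_{i\in\mathcal P_{t-1}}h(v_i),\qquad d_t\ge\frac1{N_t(N_t-1)}\sum_{\substack{i,j\in\mathcal P_{t-1}\\ i\ne j}}\kappa(v_i,v_j).$$
Proposition 3, including its bound on the diagonal, yields $\Delta_t^2\le\zeta d_t+\zeta\Delta_t/N_t$. Hence
$$\Delta_t\le\sqrt{\zeta d_t}+\frac{\zeta}{N_t}\le\frac{\zeta}{2c}+\frac c2d_t+\frac\zeta{N_t}.$$
Summing over $t$,
$$\sum_t\Delta_t\le\frac c2+\frac c2\sum_td_t+\zeta\log k.\tag{8}$$

*Step 4: the size of the budget.* Direct substitution gives $A_t-A_{t-1}=S_t-D_t$, where
$$S_t=\frac{A_{t-1}-g(U_t/L_{t-1})\mathbf 1\{U_t\text{ light}\}}{k-t}.$$
The $S_t$ are martingale differences with $|S_t|\le1/(k-t)$, and $\sum_t(k-t)^{-2}\le2/\sqrt k$. By Azuma's inequality, outside a negligible event,
$$\sum_tD_t\le A_0+2\sqrt J\,k^{-1/4}.\tag{9}$$

Next we show that each decrement is small:
$$\mathbb P(cD_t>134J)\le2e^{-J}.\tag{10}$$
Let $\rho=(k-t)/k\ge k^{-1/2}$ and $q=\lceil e^2b\rho\rceil\ge2J$. Any $q$ given transactions are all pending after slot $t$ with probability at most $\rho^q$. So a light bin has $q$ or more pending with probability at most $(eb\rho/q)^q\le e^{-q}$. There are at most $k$ nonempty bins. Except with probability $e^{-J}$, every light bin therefore has at most $e^2b\rho$ pending.

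Suppose this holds and $\xi_t\le J$. In $D_t$, the summands with $u_i\ge L_{t-1}$ vanish. Those with $u_i<e^{-2J}L_{t-1}$ are at most $u_i/L_t\le e^{-J}$. The rest come from at most three bins. Thus $D_t\le3e^2b/k+e^{-J}$, and $cD_t\le18e^2J+1\le134J$. This proves (10).

*Step 5: concentration.* Let $Y_t\in[0,B]$ be adapted, with conditional means $\mu_t$. Except with probability $2e^{-J}$,
$$\Big|\sum_t(Y_t-\mu_t)\Big|\le\delta\sum_t\mu_t+\frac{BJ}{\delta}.\tag{11}$$
Indeed, $e^{\pm\delta y}\le1+(\pm\delta+\delta^2)y$ on $[0,1]$. The partial products of $\exp\big([\pm\delta(Y_t-\mu_t)-\delta^2\mu_t]/B\big)$ are therefore supermartingales, and Markov's inequality gives (11).

First take $Y_t=\min\{cD_t,134J\}$. By (10), the nonnegative variable $\sum_t(cd_t-\mu_t)$ has mean at most $2cke^{-J}=O(K^{-2})$. It is therefore at most $1$ outside a negligible event. Both $\delta c$ and $J^2/\delta$ are $O(Jk^{1/4})$, so (9) and (11) give
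$$c\sum_td_t\le1+\frac{c\sum_tD_t+134J^2/\delta}{1-\delta}\le cA_0+O(Jk^{1/4}).$$

Now take $Y_t=\min\{\xi_t,J\}\mathbf 1\{U_t\text{ light}\}$, for which $\mu_t\le\Delta_t$. By (8) and (11), outside a negligible event,
$$\sum_{t:\,U_t\text{ light}}\xi_t\le\frac c2+\frac c2\Big(1-\frac{k_h}k\Big)+O(Jk^{1/4}).$$
Adding (7) and the final slots gives $\log(L_0/L_k)\le c+O(Jk^{1/4})$. ∎

The matching construction needs no coordination within a tier.

**Proposition 5.** *Let $k\ge1$, $c=\sqrt{\zeta k}$ and $L>0$. Draw $k$ sizes independently with density $1/(cu)$ on $[Le^{-c},L]$. For every $r_0\in[0,L]$ and $\omega\ge1+\log k$,*
$$\mathbb P\big(r_k>Le^{\omega-c}\big)\le\exp\Big(-\frac{\omega^2}{16\sqrt k}\Big).$$

*Proof.* The sizes remain i.i.d. after ordering. While $r_{t-1}>Le^{\omega-c}$, the ratio $v=U_t/r_{t-1}$ has conditional density $1/(cv)$ on $[e^{-\omega},1]$. Put
$$\eta_t=-\log(1-v)\quad\text{if }e^{-\omega}\le v<1,\qquad \eta_t=0\quad\text{otherwise}.$$
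Then $r_t\le r_{t-1}e^{-\eta_t}$, and the conditional law of $\eta_t$ does not depend on the past. Once the target is reached, continue the sequence with independent copies. The $\eta_t$ are then i.i.d., and missing the target implies $\sum_{t\le k}\eta_t<c-\omega$.

The function $-\log(1-v)/v$ is increasing on $(0,1)$ and has integral $\zeta$. Also $\int_0^1\log^2(1-v)\,dv/v=2\sum_jj^{-3}<2.41$. Hence
$$k\,\mathbb E\eta_1\ge c(1-e^{-\omega})\ge c-\omega/2,\qquad k\,\mathbb E\eta_1^2\le2\sqrt k.$$
Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, Chernoff's method bounds the failure probability by $\exp(-\theta\omega/2+\theta^2\sqrt k)$ for every $\theta>0$. Take $\theta=\omega/(4\sqrt k)$. ∎

### D. Tracking Theorem

For integers $K\ge2$ and $1\le m\le K$, define
$$\Lambda=\pi\sqrt{mK/6},\qquad \mathcal E=m^{3/4}K^{1/4}\log K.$$
Then $\mathcal E=o(\Lambda)$ whenever $m=o(K/\log^4K)$.

**Theorem 1.** *There is an absolute constant $B_0$ such that the following hold under Assumptions 1 and 2, for every $\sigma>0$.*

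*(a) If $x$ is uniform on an interval of length $\sigma$ outside the dead zone, then every $(K,m)$-basket satisfies*
$$\mathbb P\big(r(z)\le\sigma e^{-\Lambda-B_0\mathcal E}\big)\le B_0/K.$$

*(b) There is a random $(K,m)$-basket such that, for every $x$ with $r(x)\le\sigma$,*
$$\mathbb P\big(r(z)\le\sigma e^{-\Lambda+9\mathcal E}\big)\ge1-1/K.$$

*Proof.* (a) Condition on the basket. After adding sizes too large to execute, we may assume that (3) has exactly $K$ slots.

Proposition 4 needs an interval that starts at zero. Let $\tau$ be the first $t\ge0$ with $a_t=0$, or $K$ if there is none. Fix the ordering. By the update rule in the proof of Proposition 2, for each $t$ at most one history has $a_t>0$, and at most one first reaches $a_t=0$ at time $t$. So the history stopped at $\tau$ takes at most $K+1$ values, each with probability $L_\tau/\sigma$. Consequently
$$\mathbb P(L_\tau<\sigma K^{-2})\le(K+1)K^{-2}\le2/K.$$

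Given $\mathcal F_\tau$, apply Proposition 4 to the rest of the current tier and then, conditionally, to each later tier. There are at most $m$ such groups, and their sizes $k_j$ sum to at most $K$. By concavity, except with probability $B_1/K$,
$$\log(L_\tau/L_K)\le\sum_j\Big(\sqrt{\zeta k_j}+B_1k_j^{1/4}\log K\Big)\le\Lambda+B_1\mathcal E.$$
Finally, $\mathbb P(r_K\le L_K/K)\le1/K$ by Proposition 2. Thus $r_K>\sigma K^{-3}e^{-\Lambda-B_1\mathcal E}$ except with probability $(B_1+3)/K$. Since $\log K\le\mathcal E$, we may take $B_0=B_1+3$.

(b) Put
$$k=\lfloor K/m\rfloor,\qquad \omega=7k^{1/4}\log K,\qquad y=\big(\sqrt{\zeta k}-\omega\big)_+ .$$
In each direction, fill tier $j$ as in Proposition 5 with $L=\sigma e^{-(j-1)y}$. If the excess entering that tier is at most $L$, then the excess leaving it is at most $Le^{-y}$, except with probability $\exp(-\frac{49}{16}\log^2K)\le K^{-2}$. So $r(z)\le\sigma e^{-my}$ except with probability $1/K$. Since $\sqrt k\ge\sqrt{K/m}-1$ and $m\le\mathcal E/\log2$,
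$$my\ge\Lambda-\sqrt\zeta\,m-7\mathcal E\ge\Lambda-9\mathcal E.\qquad∎$$

**Remark 1 (Unequal bands).** Suppose the bands may vary in $[\gamma_0,\bar\gamma]$, with $\epsilon=\bar\gamma-\gamma_0>0$. Compare a run with the same run after all bands are lowered to $\gamma_0$. At their first disagreement we have $\gamma_0+u\le|R|<\bar\gamma+u$, so the lowered run enters the dead zone and stays there. Lowering the bands therefore never reduces the chance that $|z|\le\bar\gamma$.

Now apply Theorem 1 with common band $\gamma_0$. Fix $m$ and $p\in(0,1)$, and let $x$ be uniform on $[\gamma_0,\gamma_0+\sigma]$. The least $K$ that reaches the dead zone with probability $p$ is
$$K=(1+o(1))\,\frac{6}{\pi^2m}\log^2\frac\sigma\epsilon\qquad(\sigma/\epsilon\to\infty).\tag{12}$$

### E. Two Corollaries

A basket whose law does not depend on $x$ has finite total size, so it cannot satisfy (2) for all large gaps. We therefore fix a range $0<r_-<r_+$. Let $\lambda^*(K,m,p)$ be the supremum of the $\lambda\in[0,1]$ for which some such $(K,m)$-basket satisfies (2) whenever $r_-\le r(x)\le r_+$.

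**Corollary 1 (Best correction pair).** *Under Assumptions 1 and 2, with implied constants depending only on $r_+/r_-$,*
$$\log\frac1{1-\lambda^*}=\begin{cases}\Lambda+O(\mathcal E)&\text{if }B_0/K<p\le1-1/K,\\[2pt] m\log(1+K/m)+O(1)&\text{if }p=1\text{ and }m\text{ divides }K.\end{cases}$$

*Proof.* The event in (2) is $r(z)\le(1-\lambda)r(x)$. If (2) holds on the range and $x$ is uniform on $\bar\gamma+[r_-,r_+]$, then
$$\mathbb P\big(r(z)\le(1-\lambda)r_+\big)\ge p.$$

In the first case, Theorem 1(a) forces $(1-\lambda)r_+>(r_+-r_-)e^{-\Lambda-B_0\mathcal E}$. Theorem 1(b) with $\sigma=r_+$ achieves $1-\lambda\le(r_+/r_-)e^{-\Lambda+9\mathcal E}$.

In the second case, the sorted ordering has positive probability given the basket, so it must succeed almost surely. Proposition 1 then gives $(1+K/m)^m(1-\lambda)r_+\ge r_+-r_-$. Conversely, let $k=K/m$ and place $k$ copies of size $r_+(k+1)^{-j}$ in tier $j$, in each direction. By induction, the excess after tier $j$ is at most $r_+(k+1)^{-j}$. ∎

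**Remark 2.** With one tier, $\log\frac1{1-\lambda^*}$ has the same leading term for every fixed $p\in(0,1)$, and it falls to $\log K$ at $p=1$. The one-step bound in [1, Cor. 1] has contraction factor $1-\lambda p$. For $m=1$, its least value on the fixed range is $e^{-\Theta(\sqrt K)}$. The lower bound follows from Corollary 1 at $p=1/2$, and the upper bound from Proposition 5 with $\omega=c/2$.

The second corollary returns to the loop (1). It shows that adapting to earlier blocks does not improve the exponent.

**Corollary 2 (Closed loop).** *Let Assumptions 1–3 hold. Fix $\delta\in(0,1)$, and let $K\to\infty$ with $m=o(K/\log^4K)$.*

*(a) Uniformly over all policies that use $(K,m)$-baskets and all $n\ge1$,*
$$\mathbb P\big(|x_n|>\bar\gamma,\ r(z_n)\le e^{-(1+\delta)\Lambda}\big)\to0.$$

*(b) For large $K$, there are i.i.d. $(K,m)$-baskets that make $\{x_n\}$ geometrically ergodic and that satisfy, in stationarity,*
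$$\mathbb P\big(r(z_n)\le e^{-(1-\delta)\Lambda}\big)\to1.$$

*Proof.* (a) Let $f_K$ be the average of $f$ on each cell $[j/K,(j+1)/K)$. Replacing the density of $w_n$ by $f_K$ changes the probability by at most $\|f-f_K\|_1\to0$.

Given the past, the basket and the cell, $x_n$ is then uniform on an interval of length $1/K$. At most two of these intervals contain $\pm\bar\gamma$, and their total probability tends to zero uniformly. Intervals inside the dead zone contribute nothing. On the others, apply Theorem 1(a) with $\sigma=1/K$ and use $\log K\le\mathcal E=o(\Lambda)$.

(b) Use independent copies of the basket from Theorem 1(b) with $\sigma=K$. For large $K$ and $r(x)\le K$, it gives $r(z)\le e^{-(1-\delta)\Lambda}\le1$ with probability at least $1-1/K$.

Now let $r(x)>K$, and write $k=\lfloor K/m\rfloor$ and $c=\sqrt{\zeta k}$. Except with probability $(1-1/c)^k\to0$, the first tier holds a transaction of the right direction with size in $[K/(2e),K/2]$. Either it executes, or the excess has already fallen below $K/2$. In both cases $|z|\le|x|-K/6$.

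Put $V(x)=e^{\alpha|x|}$ and $M_w=\mathbb Ee^{\alpha|w_1|}$. Since $|z|\le|x|$ always, for large $K$ and all $x$,
$$\mathbb E[V(x_{n+1})\mid x_n=x]\le M_w\big[(o(1)+e^{-\alpha K/6})V(x)+e^{\alpha(\bar\gamma+1)}\big]\le\tfrac12V(x)+B,$$
where $B=M_we^{\alpha(\bar\gamma+1)}$.

Because $|z|\le|x|$ and $f$ is continuous and positive, the chain is irreducible and aperiodic, and compact intervals are small [1, Prop. 3]. For such a chain, this drift inequality implies geometric ergodicity and a finite stationary mean of $V$ [14, Thm. 15.0.1]. That mean is then at most $2B$. Hence $r(x_n)>K$ has stationary probability at most $2Be^{-\alpha K}$, and the claim follows. ∎

The policy in part (b) has $C\le K^2$. It is therefore stable even though it violates the large-error correction condition of [1].

## IV. Blind Search and Calibration

### A. The Constant in Blind Search

For i.i.d. sizes and expected hitting times, the kernel $\kappa$ gives a shorter argument with a smaller error term. Let $r_0$ be uniform on $\{0,\dots,N\}$. Run (3) with i.i.d. sizes of law $\nu$ on $\{1,\dots,N\}$, and let $T_0$ be the time needed to reach $0$. Write $H_N=\sum_{j\le N}1/j$. The following sharpens the bound $\inf_\nu\mathbb ET_0=\Theta(\log^2N)$ of [10].

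**Proposition 6.** *For every $N\ge1$,*
$$\frac6{\pi^2}(H_{N+1}-1)^2\le\inf_\nu\mathbb ET_0\le\frac6{\pi^2}H_N^2+H_N.$$

*Proof.* Put $\zeta_a=\sum_{j\le a}j^{-2}$. Summing over positive integers $u,y$, we have
$$\sum_{\max\{u,y\}\le a<u+y}\frac1{uy}=\zeta_a.\tag{13}$$
Indeed, passing from $a-1$ to $a$ adds $2H_a/a-a^{-2}$ and removes $2H_{a-1}/a$, for a net change of $a^{-2}$.

For the lower bound, assume $\mathbb ET_0<\infty$ and define the $N\times N$ matrix
$$G(u,y)=\sum_{t\ge0}\mathbb P\big(\max\{u,y\}\le r_t<u+y\big).$$
Adding an independent uniform fractional part to $r_0$ changes neither the executions nor these events. Apply Proposition 2 conditionally on the sizes. With (4) it gives $G(u,y)=\sum_t\mathbb E\,\kappa(u/L_t,y/L_t)$, so $G$ is positive semidefinite.

Each level is crossed at most once, and the process reaches $0$. Thus
$$\sum_u\nu(u)G(u,y)=\sum_{t\ge0}\mathbb P(r_t\ge y>r_{t+1})=\mathbb P(r_0\ge y).$$
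With $\mu(y)=1/y$, this identity and (13) give
$$\nu^\top G\nu\le1,\qquad \nu^\top G\mu=H_{N+1}-1,\qquad \mu^\top G\mu=\sum_{t\ge0}\mathbb E\zeta_{r_t}\le\zeta\,\mathbb ET_0.$$
Cauchy–Schwarz proves the lower bound.

For the upper bound, take $\nu=\mu/H_N$ and $\Phi(a)=\sum_{y\le a}1/(y\zeta_y)$. By (13), one step from any $a\ge1$ lowers $\Phi$ by at least $1/H_N$ in expectation. Hence $\mathbb ET_0\le H_N\Phi(N)$. Since $\zeta-\zeta_y\le1/y$ and $\zeta_y\ge1$, we have $\Phi(N)\le H_N/\zeta+1$. ∎

### B. A Numerical Calibration

Let the excess be uniform on $[0,\sigma]$, with a common band, and let the target be $r(z)\le\sigma/1000$. We use the delivery probability $p=0.729$ estimated in [1]. By Proposition 1, meeting the target requires $\mathbb E\mathcal N\ge729$. Nine transactions give at most $512$ patterns in any order, and $I_{20}<710$. Together with the sorted-order bound and the construction in Corollary 1, this gives the following counts.

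| Ordering | Delivery probability | Transactions needed per direction |
|---|---|---|
| Chosen by the submitters | $0.729$ or $1$ | exactly $10$ |
| One random tier | $0.729$ | at least $21$ |
| One random tier | $1$ | exactly $999$ |

For the middle row, the leading term of (12) is about $29$. That figure is an asymptotic guide and not a bound at this size.

## V. Conclusion

When trade sizes are fixed before the gap is known, the execution rule of [1] limits the correction a block can deliver. For $K$ transactions with a common band in $m=o(K/\log^4K)$ randomly ordered tiers, the optimal exponent is asymptotic to $\pi\sqrt{mK/6}$, both in one block and in closed loop. Log-uniform sizes attain it. Two constants remain undetermined: the one for the mean excess, which rare failures can dominate, and the one for arbitrary slippage bands, where Proposition 1 gives $2$ in place of $\pi/\sqrt6$.
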